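# Estimating the amount of sparsity in two-point mixture models with unknown log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the fraction $\varepsilon_n\asymp n^{-\beta}$ of nonzero means in a sparse two-point location mixture whose noise distribution is unknown. We construct a confidence interval for $\varepsilon_n$ that is valid for every sample size and every continuous noise with a log-concave survival function. For log-concave noise with tails of type $\exp(-|x|^\gamma/\gamma)$, $\gamma>1$, and a common nonzero mean $(\gamma r\ln n)^{1/\gamma}$, we find the exact exponent of the minimax relative quadratic risk for all $0<\beta<1$ and $r>0$. The left endpoint of the interval attains it adaptively. Consistent estimation is possible above the curve $r=(1-(1-\beta)^{1/\gamma})^\gamma$ and impossible below it. The exponent $1-\beta$, available throughout the selection region $r>\beta$ for known normal noise, is retained if and only if $r\geqslant\min\{2\beta,(1+\beta)/2\}$, whatever the value of $\gamma$. Strictly above this curve, a second estimator, with two tuning constants depending on $(\beta,r,\gamma)$, is asymptotically as accurate as an oracle that sees which means are nonzero. The lower bounds persist when the noise density is known up to a factor $1+o(1)$.

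*Key words and phrases:* sparse mixture, fraction of nonzero means, log-concavity, confidence band, minimax estimation, selection region.

## §1. Introduction

This paper is concerned with how well the noise must be known in order to estimate the fraction of nonzero means in a sparse mixture. Suppose that we observe

$$X_i=\mu\eta_i+\xi_i,\qquad i=1,\dots,n,\tag{1}$$

where the labels $\eta_i$ are Bernoulli variables with mean $\varepsilon$, the errors $\xi_i$ have survival function $S(t)=\mathbf P(\xi_i>t)$, and all these variables are independent. The observations then have the survival function

$$Q(t)=(1-\varepsilon)S(t)+\varepsilon S(t-\mu).\tag{2}$$

For standard normal noise, with $\varepsilon_n=n^{-\beta}$ and $\mu_n=\sqrt{2r\ln n}$, the problem is well understood. Following Meinshausen and Rice [11], Cai, Jin and Low [5] obtained an estimator of $\varepsilon_n$ by inverting a confidence band. For $1/2<\beta<1$ and $r<1$, it is consistent and nearly rate optimal above the detection boundary of Ingster [9]. Wang and Stepanova [16] turned to the *selection region* $r>\beta$, where almost all nonzero means can be identified (see [7]). For their estimator they gave the bound

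$$\mathbf E(\widehat\varepsilon_n/\varepsilon_n-1)^2\leqslant C(\ln n)^2(\ln\ln n)\,n^{-1+\beta},\qquad 0<\beta<1,\quad \beta<r<4,\tag{3}$$

which is optimal up to the logarithmic factors.

It is observed in [16] that (3) extends to some mixtures whose tails are similar to the normal ones. In that extension the noise distribution is still fully specified and enters the estimating equations. We ask whether similarity of tails is enough by itself: *does the rate in (3) survive when the noise is unknown?* Some restriction is necessary, since otherwise $Q$ could itself be the noise. We assume that $\ln S$ is concave. This holds for every log-concave density, and it requires neither symmetry nor a known location or scale.

The answer is given by the two curves

$$\rho_\gamma(\beta)=\bigl(1-(1-\beta)^{1/\gamma}\bigr)^\gamma,\qquad \sigma(\beta)=\min\Bigl\{2\beta,\frac{1+\beta}2\Bigr\},\tag{4}$$

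which satisfy $\rho_\gamma(\beta)<\beta<\sigma(\beta)$. Here $\gamma>1$ is the tail index of the noise, equal to 2 in the normal case. Over the classes (8) below:

- for $r<\rho_\gamma(\beta)$, consistent estimation is impossible;
- for $\rho_\gamma(\beta)<r<\sigma(\beta)$, the minimax risk is $n^{-2d+o(1)}$, with an explicit $d$ such that $0<2d<1-\beta$;
- for $r>\sigma(\beta)$, the risk $(1+o(1))/(n\varepsilon_n)$ is attainable.

Thus the selection region splits in two. In its lower part the rate in (3) is lost by a power of $n$. In its upper part one can dispense both with knowledge of the noise and with the logarithmic factors.

Earlier work on unknown noise addresses different questions. Bordes, Mottelet and Vandekerkhove [4], Hunter, Wang and Hettmansperger [8], and Balabdaoui and Doss [3] treat model (2) with fixed $\varepsilon$ and $\mu$, and identify it through symmetry of the noise. The alternating series that we use to invert (2) comes from [4]. Walther [15] used failure of log-concavity to detect mixing, and Arias-Castro and Jiang [1] estimate the largest log-concave component of a fixed density. In the sparse regime, Arias-Castro and Wang [2] showed that unknown *symmetric* noise does not move the detection boundary for generalized Gaussian mixtures. Null distributions with unknown location or scale are studied in [10, 13]. The curve $\rho_\gamma$ is familiar as the boundary of the test based on $\max_iX_i$ under known noise (see [2, 6]). To our knowledge, the curve $\sigma$ and the exponent $d$ are new.

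We write $x_+=\max(x,0)$, and $\mathbb I(A)$ for the indicator of $A$. Limits are taken as $n\to\infty$. A sequence $u_n$ has *exponent* $v$ if $|u_n|=n^{-v+o(1)}$, and *exponent at least* $v$ if $|u_n|\leqslant n^{-v+o(1)}$.

## §2. Estimation of $\varepsilon_n$ when the noise is unknown

**2.1. Preliminaries.** Let $\mathcal L$ be the set of continuous survival functions $S$ on $\mathbb R$ for which $\ln S$, with values in $[-\infty,0]$, is concave. The parameter is

$$\vartheta=(\varepsilon,\mu,S)\in\Theta=[0,1]\times[0,\infty)\times\mathcal L,$$

and $Q_\vartheta$ denotes the function (2). Fix $\gamma>1$, $\beta\in(0,1)$ and $r>0$, and put

$$I(x)=(x_+)^\gamma,\qquad m=r^{1/\gamma}.$$

We say that a sequence $\vartheta_n=(\varepsilon_n,\mu_n,S_n)\in\Theta$ satisfies **condition (A)** if, for some $a_n>0$,

$$\varepsilon_n=n^{-\beta+o(1)},\qquad \mu_n/a_n\to m,\qquad S_n(a_nx)=n^{-I(x)+o(1)}\quad\text{for all }x\in\mathbb R.$$

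By monotonicity, the last relation holds locally uniformly in $x$. The normal mixture satisfies (A) with $\gamma=2$ and $a_n=\sqrt{2\ln n}$.

For an integer $k$ and a real $y$, let

$$C_k(y)=I(y+km)-I(y)-k\beta,\qquad M_k(y)=\frac{1-\beta+I(y+km)}2-I(y)-k\beta,\tag{5}$$

and define

$$d=d_\gamma(\beta,r)=\max_{l\geqslant1}\ \max_{y\geqslant0}\ \min\{C_l(y),M_0(y),\dots,M_{l-1}(y)\}.\tag{6}$$

The maximum is attained. Indeed, $M_0\leqslant1/2$ and $M_0(y)\to-\infty$ as $y\to\infty$. Also, $C_l(y)\geqslant l^\gamma r-l\beta>1$ for all $y\geqslant 0$ once $l$ is large, and increasing $l$ further cannot increase the minimum.

**Proposition 1.** (a) *The number $d$ has the same sign as $r-\rho_\gamma(\beta)$.*

(b) *One has $2d\leqslant1-\beta$, with equality if and only if $r\geqslant\sigma(\beta)$.*

(c) *Let $\gamma=2$ and $\rho_2(\beta)<r<\sigma(\beta)$, and put*

$$d_1=2\sqrt{r(1+\beta+2r)}-\beta-3r,\qquad d_2=\frac{1-\beta}2-\frac{(2\beta-r)^2}{8r}.$$

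*If $\beta\geqslant1/3$, then $d=d_1$. If $r\geqslant2\beta/3$, in particular in the selection region, then $d=\max(d_1,d_2)$.*

**2.2. A family of estimators and bounds on the risk.** As in [5, 11, 16], we invert a confidence band. The difference is that the noise is now part of the fit.

*Algorithm for the construction of $\widehat\varepsilon_n$.*

1. Choose $\alpha\in(0,1)$. Put $b_n=\sqrt{n^{-1}\ln(2n/\alpha)}$ and $\mathbb S_n(t)=n^{-1}\sum_i\mathbb I(X_i>t)$.

2. Form the set
$$\mathcal B_n=\Bigl\{\vartheta\in\Theta:\ \sup_t\bigl|\sqrt{\mathbb S_n(t)}-\sqrt{Q_\vartheta(t)}\bigr|<b_n\Bigr\}.\tag{7}$$

3. Let $\widehat\varepsilon_n$ and $\widehat\varepsilon_n^{\,+}$ be the infimum and supremum of $\varepsilon$ over $\mathcal B_n$, and let $\widehat\mu_n$ be the infimum of $\mu$. If $\mathcal B_n$ is empty, set all three equal to zero.

The construction does not involve $\beta$, $r$, $\gamma$ or $a_n$.

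**Theorem 1.** (i) *For all $n$, $\alpha$ and $\vartheta\in\Theta$, one has $\mathbf P_\vartheta(\vartheta\in\mathcal B_n)\geqslant1-\alpha$. In particular, $[\widehat\varepsilon_n,\widehat\varepsilon_n^{\,+}]$ is a confidence interval for $\varepsilon$ of level $1-\alpha$.*

(ii) *Let $\vartheta_n$ satisfy* (A) *with $r>\rho_\gamma(\beta)$, and let $n^{-3}\leqslant\alpha=\alpha_n<1$. There is a nonrandom sequence $\omega_n\leqslant n^{-d+o(1)}$ such that, on the event $\{\vartheta_n\in\mathcal B_n\}$, every $(\tilde\varepsilon,\tilde\mu,\tilde S)\in\mathcal B_n$ satisfies*

$$|\tilde\varepsilon/\varepsilon_n-1|+|\tilde\mu/\mu_n-1|\leqslant\omega_n.$$

*If $\alpha_n=n^{-3}$, then $\mathbf E(\widehat\varepsilon_n/\varepsilon_n-1)^2\leqslant n^{-2d+o(1)}$.*

For the lower bound, consider the log-concave density

$$f_\gamma(t)\propto e^{-V(t)},\qquad V(t)=(1+t^2)^{\gamma/2}/\gamma.$$

Note that $f_2$ is the standard normal density. We identify a density with its survival function.

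**Theorem 2.** *Let $\varepsilon_n=n^{-\beta}$ and $\mu_n=(\gamma r\ln n)^{1/\gamma}$. Let $\kappa\geqslant0$, $\kappa>d$ and $0\leqslant\delta_n\leqslant n^{-\kappa}$. Then there exist $c>0$ and, for all large $n$, log-concave densities $\tilde f_n$ such that*

$$\sup_t|\tilde f_n(t)/f_\gamma(t)-1|\leqslant n^{-c},$$

*and the total variation distance between the laws of $(X_1,\dots,X_n)$ under $(\varepsilon_n,\mu_n,f_\gamma)$ and under $((1-\delta_n)\varepsilon_n,\mu_n,\tilde f_n)$ tends to zero.*

To state the minimax consequence, put

$$\mathcal P_n=\Bigl\{(\varepsilon,\mu,f):\ \tfrac12\leqslant\varepsilon n^{\beta}\leqslant2,\ \ |\mu-(\gamma r\ln n)^{1/\gamma}|\leqslant1,\ \ f\text{ is log-concave},\ \ \tfrac12\leqslant f/f_\gamma\leqslant2\Bigr\}.\tag{8}$$

Every sequence $\vartheta_n\in\mathcal P_n$ satisfies (A) with $a_n=(\gamma\ln n)^{1/\gamma}$.

**Corollary 1.** *For all $\gamma>1$, $0<\beta<1$ and $r>0$,*

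$$\inf_{\check\varepsilon_n}\ \sup_{\vartheta\in\mathcal P_n}\mathbf E_\vartheta(\check\varepsilon_n/\varepsilon-1)^2=n^{-2d_++o(1)},$$

*where the infimum is over all estimators. The estimator $\widehat\varepsilon_n$ with $\alpha=n^{-3}$ attains this exponent. If $r<\rho_\gamma(\beta)$, no estimator satisfies $\check\varepsilon_n/\varepsilon\to1$ in probability uniformly over $\mathcal P_n$.*

Above the curve $\sigma$ the factor $n^{o(1)}$ can be removed. Let $\bar\eta_n=n^{-1}\sum_i\eta_i$ be the unobserved proportion of nonzero means.

**Theorem 3.** *Let $r>\sigma(\beta)$. There is an estimator $\varepsilon_n^*$, depending on $(\beta,r,\gamma)$ only through two tuning constants, such that*

$$\sup_{\vartheta\in\mathcal P_n}\mathbf E_\vartheta(\varepsilon^*_n-\bar\eta_n)^2=o(n^{-1-\beta}).$$

*Consequently, $n\varepsilon\,\mathbf E_\vartheta(\varepsilon_n^*/\varepsilon-1)^2\to1$ uniformly over $\mathcal P_n$.*

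The constant 1 is the asymptotic minimax constant in the binomial experiment in which the labels are observed, so it cannot be lowered.

**2.3. Discussion.** Formula (6) has the following informal meaning. Measure locations in units of $a_n$, and change $\varepsilon$ by the relative amount $n^{-\kappa}$. The resulting discrepancy at $y+m$ can be cancelled by altering the noise there. This alteration reappears at $y+2m$ through the shifted component, where it can be cancelled again, and so on. The $j$th cancellation preserves log-concavity if $\kappa>C_j(y)$. What remains after $i$ cancellations is statistically invisible if $\kappa>M_i(y)$. The change can be detected when, for some $y$, the first condition fails before the second is met.

Theorem 2 also shows that the interval of Theorem 1 has the right length at the normal mixture itself. Suppose that $\check\varepsilon_n$ is any lower confidence limit of level $1-\alpha$ over $\mathcal P_n$, and that $\kappa>d_+$. Under $(\varepsilon_n,\mu_n,f_\gamma)$, we then have $\check\varepsilon_n\leqslant(1-n^{-\kappa})\varepsilon_n$ with probability at least $1-\alpha-o(1)$.

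For $r<\rho_\gamma(\beta)$ one may take $\kappa=0$ and $\delta_n=1$ in Theorem 2, so the mixture cannot even be distinguished from pure log-concave noise. For $\gamma=2$ and $1/2<\beta<3/4$ this removes part of Ingster's detection region, since $\rho_2(\beta)>\beta-1/2$. By [2], no such loss occurs for symmetric noise. For $r>\rho_\gamma(\beta)$ and $\alpha=n^{-3}$, Theorem 1 shows that $\ln(1/\widehat\varepsilon_n)/\ln n$ consistently estimates the sparsity parameter $\beta$, which was the motivation in [16].

Our results use the assumption that all nonzero means are equal. For $r\leqslant\sigma(\beta)$ we determine the risk only up to a factor $n^{o(1)}$. We do not study the computation of $\mathcal B_n$.

## §3. Proofs

**3.1. The exponent.** From (5),

$$C_{j+k}(y)=C_j(y)+C_k(y+jm),\qquad M_{j+k}(y)=C_j(y)+M_k(y+jm).\tag{9}$$

The function $I(x)-I(x-m)$ vanishes for $x\leqslant0$ and increases strictly to infinity on $[0,\infty)$. Let $x_*>0$ be the point where it equals $\beta$. Then $C_1(y)$ has the sign of $y+m-x_*$. Moreover, $x_*<1$ if and only if $r>\rho_\gamma(\beta)$.

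**Lemma 1.** *Let $0\leqslant\kappa<d$. There exist $l\geqslant1$ and a nonempty open interval $J\subset((x_*-m)_+,x_*)$ such that, for all $y\in J$,*

$$C_l(y)>\kappa,\qquad M_i(y)>\kappa\quad(0\leqslant i<l),\qquad \kappa+l\beta+I(y)<1.\tag{10}$$

*Proof.* Call $(y,l)$ *good* if the first two conditions hold. A good pair exists by (6).

If $y<x_*-m$, then $C_1(y)<0$, so $l\geqslant2$, and $(y+m,l-1)$ is good by (9). If $y>x_*$, then $C_1(y-m)>0$ and $M_0(y-m)\geqslant M_0(y)$, so $(y-m,l+1)$ is good by (9). Hence we may assume that $y\in[x_*-m,x_*]$. If $y<0$, we may replace it by 0, since $C_l$ and $M_i$ are nondecreasing on $(-\infty,0]$. By continuity, we may then take $y\in((x_*-m)_+,x_*)$.

Now decrease $l$ to the first positive index with $C_l(y)>\kappa$, and put $v=\kappa+l\beta+I(y)$. The inequalities $C_{l-1}(y)\leqslant\kappa<M_{l-1}(y)$ read

$$I(y+(l-1)m)\leqslant v-\beta<\tfrac12\bigl(1-\beta+I(y+(l-1)m)\bigr).$$

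They imply $v<1$. All inequalities in (10) persist in a neighbourhood of $y$. □

*Proof of Proposition 1.* (a) Suppose that the minimum in (6) is nonnegative at $(y,l)$. Let $j\geqslant1$ be the first index with $C_j(y)\geqslant0$, and put $z=y+(j-1)m$. Since $C_{j-1}(y)\leqslant0$, (9) gives $C_1(z)\geqslant0$ and $M_0(z)\geqslant0$. The same argument works with strict positivity in place of nonnegativity. So the sign of $d$ is decided by $l=1$.

On $[0,\infty)$, the function $C_1$ increases, while $M_0$ decreases and vanishes at $z_0=(1-\beta)^{1/\gamma}$. Hence $d$ has the sign of $C_1(z_0)=(z_0+m)^\gamma-1$, as claimed.

(b) For $y\geqslant0$ we have $M_0(y)\leqslant(1-\beta)/2$, with equality only at $y=0$. Thus $2d=1-\beta$ if and only if, for some $l$,

$$l^\gamma r-l\beta\geqslant(1-\beta)/2\qquad\text{and}\qquad i^\gamma r\geqslant2i\beta\quad(1\leqslant i<l).$$

For $l=1$ this means $r\geqslant(1+\beta)/2$. For $l\geqslant2$ it forces $r\geqslant2\beta$, and in that case it holds for all large $l$.

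(c) For $y\geqslant0$,

$$C_1(y)=2my+r-\beta,\qquad M_0(y)=\frac{1-\beta-y^2}2,\qquad M_1(y)=\frac{1-3\beta}2+r-\frac{(y-m)^2}2.$$

The functions $C_1$ and $M_0$ cross at $y_1=\sqrt{1+\beta+2r}-2m>0$. So the contribution of $l=1$ to (6) is $d_1$, and $d_1>0$ by the proof of (a). The functions $M_0$ and $M_1$ cross at $y_2=(2\beta-r)/(2m)>0$, where both equal $d_2$.

Let $r\geqslant2\beta/3$. Then $y_2\leqslant m$, so $\min(M_0,M_1)\leqslant d_2$. Since $M_i(y_2)$ is convex in $i$, the value $d_2$ is attained in (6) at $y_2$ for large $l$. Hence $d=\max(d_1,d_2)$. If also $\beta\geqslant1/3$, then $C_1(y_1)=d_1\leqslant(1-\beta)/2\leqslant\beta=C_1(y_2)$. Thus $y_1\leqslant y_2$ and $d_1\geqslant d_2$.

It remains to treat $\beta\geqslant1/3$, $r<2\beta/3$. Suppose that $d>d_1$, apply Lemma 1 with $\kappa=d_1$, and take $y\in J$. Since $M_0(y)>d_1$, we have $C_1(y)\leqslant d_1$. Therefore $l\geqslant2$ and

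$$d_1<M_1(y)\leqslant r+(1-3\beta)/2\leqslant r.$$

By (9), $M_0(y+m)=M_1(y)-C_1(y)>0$, and so $x_*^2<1-\beta$. Put $y_3=\beta/(2m)$, so that $x_*=y_3+m/2$ and $C_1(y_3)=r>d_1$.

If $r\leqslant\beta/4$, then $M_0(y_3)>(x_*^2-y_3^2)/2>\beta/4\geqslant r>d_1$. If $\beta/4<r<2\beta/3$, then

$$M_0(y_3)-M_1(y)\geqslant\beta-r-\beta^2/(8r)>0.$$

In both cases $\min\{C_1(y_3),M_0(y_3)\}>d_1$, a contradiction. □

**3.2. Proof of Theorem 1.** The main ingredient is a deterministic stability property of model (2).

**Lemma 2.** *Let $\vartheta_n$ satisfy* (A) *with $r>\rho_\gamma(\beta)$. Let $\tilde\vartheta_n=(\tilde\varepsilon_n,\tilde\mu_n,\tilde S_n)\in\Theta$ be any sequence such that*

$$\sup_t\Bigl|\sqrt{Q_{\tilde\vartheta_n}(t)}-\sqrt{Q_{\vartheta_n}(t)}\Bigr|\leqslant n^{-1/2+o(1)}.\tag{11}$$

*Then $|\tilde\varepsilon_n/\varepsilon_n-1|+|\tilde\mu_n/\mu_n-1|\leqslant n^{-d+o(1)}$.*

*Proof.* Since $\mathcal L$ is scale invariant, we may take $a_n=1$. We drop the index $n$ from the parameters and write $Q$ and $\tilde Q$ for the two mixtures. Suppose that along a subsequence the left side of the conclusion exceeds $n^{-\kappa_0}$ for some $\kappa_0<d$. We pass to further subsequences freely.

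*Step 1: locating the parameters.* Locally uniformly in $x$, the sequence $Q(x)$ has exponent

$$q(x)=\min\{I(x),\ \beta+I(x-m)\}.$$

The first branch applies for $x\leqslant x_*$ and the second for $x\geqslant x_*$. Since $I'(x_*-m)<I'(x_*)$, the function $q$ is not convex in any neighbourhood of $x_*$. Put $\bar x=m+(1-\beta)^{1/\gamma}$, so that $\bar x>1>x_*$. For $x<\bar x$ we have $q(x)<1$, and by (11) the sequence $\tilde Q(x)$ also has exponent $q(x)$.

The function $A_n=-\ln\tilde S/\ln n$ is nonnegative, nondecreasing and convex. If $\tilde\varepsilon\geqslant1/2$ infinitely often, then

$$\tfrac12\tilde S(x-\tilde\mu)\leqslant\tilde Q(x)\leqslant\tilde S(x-\tilde\mu),$$

and $q$ is a limit of convex functions on $(-\infty,\bar x)$. This is impossible, so $\tilde\varepsilon<1/2$. With $\beta_n=-\ln\tilde\varepsilon/\ln n\in(0,\infty]$, we get

$$\min\{A_n(x),\ \beta_n+A_n(x-\tilde\mu)\}\to q(x),\qquad x<\bar x.$$

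On the half-line $\{\tilde Q>0\}$, the difference $A_n(x)-A_n(x-\tilde\mu)$ is nondecreasing. So the minimum is given by the first expression to the left of some point $z_n$ and by the second to its right. We may assume that $z_n\to z\in[-\infty,\infty]$. Then $q$, restricted to $(-\infty,\bar x)$, is convex on each side of $z$, which forces $z=x_*$. Hence

$$A_n(x)\to I(x)\quad(x<x_*),\qquad \beta_n+A_n(x-\tilde\mu)\to\beta+I(x-m)\quad(x_*<x<\bar x).\tag{12}$$

By convexity of $A_n$, the first relation has the following consequence.

(∗) If $u_n\to u\geqslant x_*$ and $w_n\to w>u$, and if $A_n(u_n)$ and $A_n(w_n)$ have finite limits, then the slope of the chord of $A_n$ over $[u_n,w_n]$ has limit at least $I'(x_*)$.

By (12), $\beta_n$ is bounded. We may assume that $\beta_n\to\tilde\beta$ and $\tilde\mu\to\tilde m\in[0,\infty]$. If $\tilde m=0$, the second relation in (12) produces chords just to the right of $x_*$ with limiting slopes close to $I'(x_*-m)$. This contradicts (∗), so $\tilde m>0$. Combining the two relations in (12), with $I(-\infty)=0$, we obtain

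$$\tilde\beta+I(x-\tilde m)=\beta+I(x-m),\qquad x_*<x<\min(\bar x,\ x_*+\tilde m).$$

Near the right end of this interval, at least one side has a positive derivative. There $I'(x-\tilde m)=I'(x-m)>0$. Therefore $\tilde m=m$ and $\tilde\beta=\beta$.

*Step 2: the effect of changing the parameters.* Put $\lambda=\varepsilon/(1-\varepsilon)$ and $R=(1-\varepsilon)S$, and define $\tilde\lambda$ and $\tilde R$ in the same way. Let

$$\zeta_n=|\ln(\lambda/\tilde\lambda)|+|\mu-\tilde\mu|\ln n.$$

By Step 1, $\zeta_n=o(\ln n)$. When $\zeta_n\to0$, the left side of the conclusion is $O(\zeta_n)$. We may therefore assume that $\zeta_n$ has an exponent $\kappa\in[0,d)$. We may also assume that

$$\zeta_n^{-1}\bigl(\ln(\lambda/\tilde\lambda),\ (\mu-\tilde\mu)\ln n\bigr)\to(p_1,p_2)\ne(0,0).$$

Consider

$$D(s)=\lambda R(s+\tilde\mu-\mu)-\tilde\lambda R(s)=\tilde\lambda R(s)\bigl(e^{\Lambda(s)}-1\bigr).$$

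The convex functions $-\ln S/\ln n$ converge to the continuously differentiable function $I$. So their one-sided derivatives converge to $I'$ locally uniformly, and

$$\Lambda(s)=\zeta_n\bigl(p_1+p_2I'(s)+o(1)\bigr)$$

locally uniformly in $s$. Note that $|\Lambda|e^{-|\Lambda|}\leqslant|e^\Lambda-1|\leqslant|\Lambda|e^{|\Lambda|}$ and $e^{|\Lambda|}=n^{o(1)}$. Consequently, whenever $s_n\to s$,

$$D(s_n)\ \text{ has exponent at least }\ \kappa+\beta+I(s).\tag{13}$$

The exponent is exactly this number if $p_1+p_2I'(s)\neq0$, which is the case for all $s>0$ with at most one exception.

*Step 3: the fitted noise is not log-concave.* Put $U=\tilde R-R$ and $E=\tilde Q-Q$. Then

$$U(t)+\tilde\lambda U(t-\tilde\mu)=E(t)+D(t-\tilde\mu).$$

Take $l$ and $J$ from Lemma 1, and fix an integer $N\geqslant l$ with $N\beta>1$. Iterating $N$ times gives

$$\tilde R(t)=R(t)+\sum_{j=0}^{N-1}(-\tilde\lambda)^j\bigl[D(t-(j+1)\tilde\mu)+E(t-j\tilde\mu)\bigr]+(-\tilde\lambda)^NU(t-N\tilde\mu).\tag{14}$$

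Let $y\in J$ be different from the exceptional point of Step 2. Put $t=y+l\tilde\mu$ and $v=\kappa+l\beta+I(y)$, so that $v<1$. We have $C_1(y)>0$ and $C_{-1}(y)>0$, because $x_*-m<y<x_*$. Since $C_k(y)$ is convex in $k$ and $C_0=0$, it follows that $C_k(y)>0$ for all $k\ne0$. We now compare the terms of (14).

- The term $R(t)$ has exponent $v+C_l(y)-\kappa>v$.
- The last term has exponent at least $N\beta>v$, since $|U|\leqslant1$.
- The term containing $D(y+k\tilde\mu)$ has exponent at least $v+C_k(y)$, by (13). For $k=0$ its exponent is exactly $v$.
- By (11), $|E|\leqslant n^{-1/2+o(1)}\sqrt Q+n^{-1+o(1)}$. So the term containing $E(y+i\tilde\mu)$, where $i\leqslant l$, has exponent at least $\min(1,e_i)$, with
$$e_i=(l-i)\beta+\tfrac12+\tfrac12q(y+im).$$

For $1\leqslant i\leqslant l$ we have $y+im>x_*$, and hence $e_i=v+M_{i-1}(y)-\kappa>v$. For $i\leqslant0$ we have $q(y+im)=I(y+im)\geqslant I(y)+i\beta$, and hence

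$$e_i\geqslant l\beta+\tfrac12(1+I(y))>v+M_0(y)-\kappa>v.$$

Thus the single term containing $D(y)$ dominates (14), and

$$A_n(y+l\tilde\mu)\to\kappa+l\beta+I(y).$$

Apply this to two admissible points $y<y'$ of $J$. The corresponding chord of $A_n$ lies to the right of $x_*$ in the limit, since $y+lm>x_*$. Its limiting slope is $(I(y')-I(y))/(y'-y)<I'(x_*)$. This contradicts (∗). □

We now prove Theorem 1. Let $X_{[1]}\geqslant\dots\geqslant X_{[n]}$ be the ordered observations, and put $W_i=Q_\vartheta(X_{[i]})$. The supremum in (7) equals

$$\max_{1\leqslant i\leqslant n}\max\Bigl\{\sqrt{i/n}-\sqrt{W_i},\ \sqrt{W_i}-\sqrt{(i-1)/n}\Bigr\}.$$

For each $\vartheta$ this is a continuous function of the data. Hence the event that $\mathcal B_n$ meets any given subset of $\Theta$ is open, and the estimators are measurable.

Under $\mathbf P_\vartheta$, the $W_i$ are uniform order statistics. The Kullback–Leibler divergence between Bernoulli laws with means $x$ and $p$ is at least $(\sqrt x-\sqrt p)^2$. By Chernoff's binomial bound, each of the $2n$ differences above is therefore at least $b_n$ with probability at most $e^{-nb_n^2}=\alpha/(2n)$ (cf. Okamoto [12]). This proves (i).

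For (ii), let $\omega_n$ be the supremum of $|\tilde\varepsilon/\varepsilon_n-1|+|\tilde\mu/\mu_n-1|$ over all $\tilde\vartheta\in\Theta$ for which the left side of (11) is at most $2b_n$. Lemma 2, applied to nearly extremal sequences, gives $\omega_n\leqslant n^{-d+o(1)}$. On the event $\{\vartheta_n\in\mathcal B_n\}$, all points of $\mathcal B_n$ are among these $\tilde\vartheta$. Finally, for $\alpha_n=n^{-3}$ the risk is at most $\omega_n^2+\varepsilon_n^{-2}n^{-3}\leqslant n^{-2d+o(1)}$, because $2d<1$. □

**3.3. Proof of Theorem 2.** Write $f=f_\gamma$, $a=(\gamma\ln n)^{1/\gamma}$, $\varepsilon=\varepsilon_n$, $\mu=ma$ and $\tilde\varepsilon=(1-\delta_n)\varepsilon$. Locally uniformly, $f(ay)$ has exponent $|y|^\gamma$. Let $C_k^\circ$ and $M_k^\circ$ be defined by (5) with $|\cdot|^\gamma$ in place of $I$.

We claim that for every real $y$ there is an integer $i\geqslant0$ such that

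$$C_j^\circ(y)\leqslant d\quad(1\leqslant j\leqslant i),\qquad M_i^\circ(y)\leqslant d.\tag{15}$$

For $y\geqslant0$, let $l\geqslant1$ be the first index with $C_l(y)>d$. By (6), $M_i(y)\leqslant d$ for some $0\leqslant i<l$, and this $i$ works. For $y<0$, convexity of $|\cdot|^\gamma$ gives $C_j^\circ(y)\leqslant C_j(0)$ and $M_j^\circ(y)\leqslant M_j(0)$ for $j\geqslant 0$. So the index chosen for $y=0$ works.

Put $c=(\kappa-d)/3$. By (15) and compactness, there are smooth functions $\chi_1,\dots,\chi_P\geqslant0$ with compact supports, and integers $i_1,\dots,i_P\geqslant0$, with the following properties. The sum $\sum_p\chi_p$ is at most 1 everywhere and equals 1 on $[-1,1]$. On the support of $\chi_p$,

$$C_j^\circ\leqslant\kappa-2c\quad(1\leqslant j\leqslant i_p),\qquad M_{i_p}^\circ\leqslant\kappa-2c.\tag{16}$$

Let $Tw(t)=w(t-\mu)$, and let $\lambda$ and $\tilde\lambda$ be the odds of $\varepsilon$ and $\tilde\varepsilon$. Then $\Delta=\lambda-\tilde\lambda$ has exponent at least $\kappa+\beta$. Put

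$$w_p(t)=\chi_p(t/a)f(t),\qquad w_0=f-\sum_{p=1}^Pw_p,\qquad u=\Delta\sum_{p=1}^P\sum_{j=1}^{i_p}(-\tilde\lambda)^{j-1}T^jw_p.$$

*The perturbed noise is log-concave.* Let $h=u/f$. Its $(p,j)$ term is a constant multiple of

$$\chi_p(t/a-jm)\exp\{V(t)-V(t-j\mu)\}.$$

At $t=a(y+jm)$, with $y$ in the support of $\chi_p$, this term has exponent at least $\kappa-C_j^\circ(y)\geqslant2c$, uniformly in $y$. The function $h$ is supported in an interval $|t|\leqslant Ka$, where $K$ does not depend on $n$. On such an interval, differentiating once or twice costs only powers of $\ln n$. Thus

$$\sup_t\,(|h|+|h'|+|h''|)\leqslant n^{-2c+o(1)}.$$

On the same interval,

$$V''(t)=(1+t^2)^{\gamma/2-2}\bigl(1+(\gamma-1)t^2\bigr)$$

is bounded below by a fixed power of $1/\ln n$. Hence $f+u=f(1+h)$ is positive and log-concave for large $n$. Its normalization $\tilde f_n$ satisfies $\sup|\tilde f_n/f-1|\leqslant n^{-c}$.

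*The mixtures are close.* The sums over $j$ telescope:

$$e:=(1+\tilde\lambda T)(f+u)-(1+\lambda T)f=-\Delta\Bigl[Tw_0+\sum_{p=1}^P(-\tilde\lambda)^{i_p}T^{i_p+1}w_p\Bigr].$$

The first mixture has density $g=(1-\varepsilon)(1+\lambda T)f$. The second has a density $\tilde g$ proportional to $g_1=g+(1-\varepsilon)e$. Since $\sqrt g$ has unit norm in $L_2$,

$$\|\sqrt{\tilde g}-\sqrt g\|_2^2\leqslant4\|\sqrt{g_1}-\sqrt g\|_2^2\leqslant4\int\frac{e^2}{\lambda Tf}.$$

It suffices to bound this integral separately for the $P+1$ summands of $e$. The summand containing $w_0$ contributes at most

$$\Delta^2\lambda^{-1}\int_{|t|>a}f\leqslant n^{-1-\beta+o(1)}.$$

The $p$th summand, with $i=i_p$, contributes

$$\frac{\Delta^2\tilde\lambda^{2i}}{\lambda}\int\frac{w_p(t)^2}{f(t+i\mu)}\,dt\leqslant\max_{y\in\operatorname{supp}\chi_p}n^{-1-2\kappa+2M_i^\circ(y)+o(1)}\leqslant n^{-1-4c+o(1)},$$

by (16). So the squared Hellinger distance between $g$ and $\tilde g$ is $o(1/n)$, and the theorem follows. □

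*Proof of Corollary 1.* If $d>0$, the upper bound follows from Theorem 1(ii), applied to nearly least favourable sequences in $\mathcal P_n$. If $d\leqslant0$, Theorem 1(i) shows that the risk of $\widehat\varepsilon_n$ is at most $1+o(1)$.

For the lower bound, take $\kappa>d_+$ and $\delta_n=n^{-\kappa}$ in Theorem 2. Both parameter values belong to $\mathcal P_n$ for large $n$. By Le Cam's two-point argument, the minimax risk is at least a constant times $n^{-2\kappa}$. If $r<\rho_\gamma(\beta)$, then $d<0$, and the choice $\kappa=0$, $\delta_n=1/2$ gives the last assertion. □

**3.4. Proof of Theorem 3.** If $r>(1+\beta)/2$, take $l=1$. Otherwise $r>2\beta$, and we take $l$ so large that $l^\gamma r>(l-1)\beta+(1+\beta)/2$. In either case, for a sufficiently small $\tau\in(0,1)$,

$$(l-\tau)^\gamma r>(l-1)\beta+(1+\beta)/2,\tag{17}$$

$$(k-\tau)^\gamma r>(2k-1)\beta\quad(1\leqslant k\leqslant l),\qquad (k-\tau)^\gamma r>2k\beta\quad(1\leqslant k<l).\tag{18}$$

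The numbers $l$ and $\tau$ are the two tuning constants.

We use sample splitting, as in Schick [14]. Divide the sample into two halves, whose sizes differ by at most one. From one half, of size $n_1$, compute $\widehat\varepsilon$ and $\widehat\mu$ by the algorithm of Section 2.2 with $\alpha=n_1^{-3}$. Put $\widehat\lambda=\widehat\varepsilon/(1-\widehat\varepsilon)$ and $t_k=(k-\tau)\widehat\mu$, and define

$$\psi(x)=\sum_{k=1}^l(-\widehat\lambda)^{1-k}\,\mathbb I(x>t_k)-\sum_{k\leqslant0}(-\widehat\lambda)^{1-k}\,\mathbb I(x\leqslant t_k).$$

If $\widehat\varepsilon\notin(0,1/2)$, put $\psi=0$ instead. Average $\psi(X_i)$ over the other half and truncate the result to $[0,1]$. Then interchange the halves. The estimator $\varepsilon_n^*$ is the mean of the two results, weighted by the numbers of terms averaged.

It suffices to consider an arbitrary sequence of parameters from $\mathcal P_n$. Let $\lambda=\varepsilon/(1-\varepsilon)$ and $F=1-S$. By Theorem 1 and Proposition 1(b), outside an event of probability $O(n^{-3})$,

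$$|\widehat\lambda/\lambda-1|+|\widehat\mu-\mu|\leqslant n^{-(1-\beta)/2+o(1)}.\tag{19}$$

Condition on the first half and assume (19). Let $X=\mu\eta+\xi$ be an observation from the second half, and put

$$B(s)=\mathbf E\psi(\xi+s)-1=\sum_{k=2}^l(-\widehat\lambda)^{1-k}S(t_k-s)-\sum_{k\leqslant1}(-\widehat\lambda)^{1-k}F(t_k-s).$$

Since $t_k-\widehat\mu=t_{k-1}$, telescoping gives

$$\mathbf E\psi(\xi)+\widehat\lambda B(\widehat\mu)=(-\widehat\lambda)^{1-l}S(t_l).$$

Therefore

$$\mathbf E(\psi(X)-\eta)=(1-\varepsilon)\Bigl[(-\widehat\lambda)^{1-l}S(t_l)+\lambda B(\mu)-\widehat\lambda B(\widehat\mu)\Bigr].\tag{20}$$

For $s$ between $\mu$ and $\widehat\mu$, we have $|B(s)|+|B'(s)|\leqslant n^{-c}$ with some $c>0$. Indeed, since $f\leqslant2f_\gamma$:

- the terms with $k\geqslant2$ have exponents at least $(k-1-\tau)^\gamma r-(k-1)\beta$, which are positive by (18);
- the term with $k=1$ has exponent at least $\tau^\gamma r$;
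- the remaining terms sum to $O(\lambda)$.

By (17) and (19), the bias (20) is therefore $o(n^{-(1+\beta)/2})$.

Next, by (18),

$$\mathbf E\psi(\xi)^2=O\Bigl(\lambda^2+\sum_{k=1}^l\lambda^{2-2k}S(t_k)\Bigr)=o(\varepsilon),$$

$$\mathbf E(\psi(\xi+\mu)-1)^2=O\Bigl(\lambda^2+F(t_1-\mu)+\sum_{k=2}^l\lambda^{2-2k}S(t_k-\mu)\Bigr)=o(1).$$

Hence $\mathbf E(\psi(X)-\eta)^2=o(\varepsilon)$. It follows that the average of $\psi(X_i)-\eta_i$ over the second half has conditional mean square $o(n^{-1-\beta})$.

Truncation can only reduce the distance to the average of the labels, and the failure of (19) contributes $O(n^{-3})$. The same holds with the halves interchanged, which proves the first assertion. The second follows from $\mathbf E(\bar\eta_n-\varepsilon)^2=\varepsilon(1-\varepsilon)/n$. □

**Remark 1.** No bounded range of $l$ suffices in (6) for all $(\beta,r)$. Take $\gamma=2$ and $r=\beta^2$. Then $M_i(1/2)\geqslant1/4-\beta/2$ for all $i\geqslant0$, so $d\geqslant1/4-\beta/2$. On the other hand, $M_0(y)>0$ forces $y<1$, so a fixed $l$ contributes at most $2l\beta+l^2\beta^2$, which tends to zero with $\beta$.

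## §4. Numerical comparison of the exponents

Table 1 compares the risk exponents for normal tails. The exponents for known noise are taken from [5, Theorems 4.1 and 4.2] and [16, Theorem 1]. Those for unknown noise are the values of $2d$ given by Proposition 1. The first and fourth rows are the two parameter points simulated in [16].

**Table 1.** The exponent $e$ in the minimax risk $n^{-e+o(1)}$, for $\gamma=2$.

| $(\beta,r)$ | Position | Known normal noise | Unknown log-concave noise |
|---|---|---|---|
| $(1/3,\,3/4)$ | $r>\sigma(\beta)$ | 0.6667 | 0.6667 |
| $(1/3,\,2/5)$ | $\beta<r<\sigma(\beta)$ | 0.6667 | 0.6284 |
| $(1/5,\,1/4)$ | $\beta<r<\sigma(\beta)$ | 0.8000 | 0.7775 |
| $(4/7,\,1/2)$ | $\rho_2(\beta)<r<\beta$ | 0.4260 | 0.3927 |
| $(3/5,\,1/5)$ | $\rho_2(\beta)<r<\beta$ | 0.2000 | 0.1298 |
| $(3/5,\,3/25)$ | $\beta-1/2<r<\rho_2(\beta)$ | 0.0400 | 0 (no consistent estimator) |

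In these examples, the loss in the exponent is small inside the selection region and larger outside it. At the first point there is no loss, even in the constant, by Theorem 3.
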